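\documentclass[11pt]{article}
\usepackage[margin=20truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Topology of the set of Firth's modified estimates\\ in binomial regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In logistic regression, Firth's modified estimate maximizes the likelihood penalized by Jeffreys' prior.
When the design matrix has full column rank, the maximizers are known to form a nonempty bounded set.
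We ask which sets arise in this way.
We prove that every nonempty compact real algebraic set is homeomorphic to the set of Firth's modified estimates of some data set.
The estimates can therefore fill a circle, a Klein bottle, or any other closed smooth manifold, even when the ordinary maximum likelihood estimate exists and is unique.
We also prove that the probit link behaves in the opposite way: its penalized likelihood has finitely many maximizers for every data set with a full-rank design.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The log-likelihood of a logistic regression model with a full-rank design is strictly concave.
Hence there is exactly one maximum likelihood estimate, unless the data are separated, in which case there is none \citep{AA}.
The usual remedy for separation is to multiply the likelihood by Jeffreys' prior.
This penalty was introduced by \citet{Firth} to reduce bias, and \citet{HS} recommended it for separated data.

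Several finite-sample properties of the resulting estimator are known.
\citet{CIK} studied the prior itself and showed that its mode is the origin.
\citet{KF} investigated finiteness and shrinkage.
They also showed that the logarithm of the prior is concave in the success probabilities, which implies uniqueness of the estimate in saturated models.
\citet{OT} proved that, for every full-rank design, the set of maximizers is nonempty and bounded.
Their result covers the logit, probit, and complementary log-log links.

The theorem of \citet{OT} concerns a \emph{set} of maximizers and leaves its shape open.
The estimate is sometimes described as always unique; see, for example, \citet[Section 4]{BBC}.
As the penalized log-likelihood need not be concave in the regression coefficients, a more cautious guess is that a few isolated modes may occasionally tie.
An infinite set of maximizers seems much less plausible, since the model is identifiable and no continuous symmetry is in sight.
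To our knowledge, it has not been asked whether the set must be finite.

We show that the answer depends on the link function.
For the logit link, the set can have the topology of any nonempty compact real algebraic set (Section~\ref{sec:logit}).
This is a universality theorem in the spirit of \citet{Mnev}.
For the probit link, the set is always finite, with no genericity assumption on the data (Section~\ref{sec:probit}).

\section{The set of estimates in the logistic regression case}
\label{sec:logit}

Write $\psi(t)=\log(1+\exp t)$, $\pi=\psi'$, and $w=\psi''=\pi(1-\pi)$.
A data set consists of covariate vectors $x_i\in\R^p$, positive integers $m_i$, and responses $y_i\in\{0,\dots,m_i\}$ for $i=1,\dots,n$.
The responses are modeled as independent $\operatorname{Bin}(m_i,\pi(x_i^\top\beta))$ variables.
Let $X=(x_1,\dots,x_n)^\top$.
The log-likelihood, the Fisher information, and Firth's penalized log-likelihood are
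\begin{equation}
\label{eq:model}
l(\beta)=\sum_i\{y_ix_i^\top\beta-m_i\psi(x_i^\top\beta)\},\qquad
J(\beta)=\sum_i m_iw(x_i^\top\beta)x_ix_i^\top,\qquad
l^*=l+\tfrac12\log|J|,
\end{equation}
where $|J|$ is the determinant.
The set of Firth's modified estimates is $\cF:=\argmax_{\beta\in\R^p}l^*(\beta)$.
A real algebraic set is the zero set of a real polynomial in a Euclidean space.
Our main result is as follows.

\begin{theorem}
\label{thm:main}
For every nonempty compact real algebraic set $Z$, there is a data set with $X$ of full column rank for which $\cF$ is homeomorphic to $Z$.
The data can be chosen so that the maximum likelihood estimate exists and is unique.
They can also be chosen so that it does not exist.
\end{theorem}

\begin{proof}
We use an auxiliary function of $\theta\in\R^d$.
Let $\nu\in\{0,1\}$, let $d,q,N$ be positive integers, and let $n_1,n_2$ be positive multiples of $2^q$.
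Let $A_0$ and $A_{rj}$ ($r=1,2$; $j=1,\dots,d$) be symmetric $q\times q$ matrices.
With $\kappa:=2+1/(4q)$, suppose that
\begin{equation}
\label{eq:adm}
A_0\succ0,\qquad A_{rj}\succeq0,\qquad \tr(A_0^{-1}A_{rj})\le\kappa n_r,\qquad N>8d\cosh(8d+4).
\end{equation}
Define
\begin{equation}
\label{eq:H}
H(\theta):=-2\sum_{r,j}n_r\psi(r\theta_j)
+\log\Bigl|A_0+\sum_{r,j}w(r\theta_j)A_{rj}\Bigr|
+\frac1N\sum_j\bigl[4\nu\theta_j+\log\{n_1w(\theta_j)+4n_2w(2\theta_j)\}\bigr].
\end{equation}
By Lemma~\ref{lem:design}, for either value of $\nu$ these ingredients can be chosen so that $\argmax H$ is homeomorphic to $Z$.
Lemma~\ref{lem:data} then gives a data set with $\cF=(\argmax H)\times\{0\}$, whose maximum likelihood estimate exists, and is unique, exactly when $\nu=1$.
\end{proof}

\begin{lemma}
\label{lem:data}
Under \eqref{eq:adm}, there is a data set with $p=d+Nq$ and $X$ of full column rank such that $\cF=(\argmax H)\times\{0\}$.
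Its log-likelihood has a unique maximizer if $\nu=1$ and no maximizer if $\nu=0$.
\end{lemma}

\begin{proof}
Replacing each matrix $A$ by $A_0^{-1/2}AA_0^{-1/2}$ changes $H$ by a constant, so we assume $A_0=I$.
Write $A_{rj}=\sum_{i=1}^qa_ia_i^\top$ with mutually orthogonal vectors $a_i$.
Let $\mathcal Z_{rj}$ be the list of the vectors $n_r^{-1/2}\sum_i\pm a_i$, with each sign pattern repeated $n_r/2^q$ times.
This list has $n_r$ members and is invariant under $z\mapsto-z$.
Moreover,
\[
\sum_{z\in\mathcal Z_{rj}}zz^\top=A_{rj},\qquad \|z\|^2=\tr(A_{rj})/n_r\le\kappa<4 .
\]
The parameter is $\beta=(\theta,\alpha_1,\dots,\alpha_N)$ with $\alpha_b\in\R^q$.
Put $K=2d+1$.
For each block $b=1,\dots,N$ we take the following observations.
\begin{enumerate}
\item[(i)] For each $r$, $j$, and $z\in\mathcal Z_{rj}$, one with $(m,y)=(1,0)$ and linear predictor $r\theta_j+z^\top\alpha_b$.
\item[(ii)] For each $i=1,\dots,q$, one with $(m,y)=(4K^2,2K^2)$ and linear predictor $\alpha_{bi}/K$.
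\end{enumerate}
If $\nu=1$, then for each $j$ we choose one pair $z,-z$ in $\mathcal Z_{1j}$ and change its two responses in the first block to $1$.
This adds $2\sum_j\theta_j$ to $l$ and does not change $J$.

Let $J_0,J_1,\dots,J_N$ be the diagonal blocks of $J$ corresponding to $\theta,\alpha_1,\dots,\alpha_N$.
At $\alpha=0$ the other blocks vanish, and
\[
J_0=N\diag\{n_1w(\theta_j)+4n_2w(2\theta_j)\},\qquad
J_b=G:=I+\sum_{r,j}w(r\theta_j)A_{rj}.
\]
Thus $X$ has full column rank, and $2l^*(\theta,0)=NH(\theta)+\text{const}$.

If $\nu=0$, then $l$ is strictly decreasing in $\theta_1$ and has no maximizer.
If $\nu=1$, then the superlevel sets of $l$ are bounded.
Indeed, all terms of $l$ are nonpositive, the observations (ii) bound $\alpha$, and one success and one failure then bound each $\theta_j$.
Strict concavity gives a unique maximizer.

It remains to prove that $l^*(\theta,\alpha)<l^*(\theta,0)$ for every $\theta$ and every $\alpha\ne0$.
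Put $t_b=\|\alpha_b\|$.
Since $w''=w(1-6w)\le w$, the function $g(\zeta)=w(t+\zeta)+w(t-\zeta)$ satisfies $g''\le g$ and $g'(0)=0$.
Hence $g(\zeta)\le2w(t)\cosh\zeta$.
Pairing $z$ with $-z$, and noting that the observations (ii) contribute at most $I$ to $J_b$, we obtain
\begin{equation}
\label{eq:cosh}
J_0(\theta,\alpha)\preceq\Bigl(\frac1N\sum_b\cosh2t_b\Bigr)J_0(\theta,0),\qquad
\Gamma_b:=\log\frac{|J_b(\theta,\alpha)|}{|G|}\le q\log\cosh2t_b .
\end{equation}

We need a second bound for $\Gamma_b$.
For an observation of kind (i) in block $b$ and a function $f$, put
\[
\Delta f=\tfrac12\{f(r\theta_j+z^\top\alpha_b)+f(r\theta_j-z^\top\alpha_b)\}-f(r\theta_j).
\]
Let $Y_b=\sum\Delta\psi$, where the sum runs over these observations.
Their log-likelihood at $(\theta,\alpha)$ is smaller than at $(\theta,0)$ by exactly $Y_b$.
Both $\psi$ and $\psi-w$ are convex, so $\Delta\psi\ge0$ and $\Delta w\le\Delta\psi$.
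Therefore $J_b\preceq G+\sum(\Delta\psi)zz^\top$, and $G\succeq I$ gives
\[
\Gamma_b\le\sum(\Delta\psi)\,z^\top G^{-1}z\le\kappa Y_b .
\]
Together with \eqref{eq:cosh}, this yields $\Gamma_b-2Y_b\le(1-2/\kappa)\Gamma_b\le\frac18\log\cosh2t_b$.

The log-likelihood of the observations (ii) in block $b$ falls by $4K^2\sum_i\log\cosh\{\alpha_{bi}/(2K)\}$.
This is at least $4K^2\log\cosh\{t_b/(2K)\}$, because $\log\cosh\sqrt t$ is concave and vanishes at $0$.
Fischer's inequality $|J|\le\prod_{b=0}^N|J_b|$ and the subadditivity of $\log(1+t)$ on $t\ge0$ now give
\[
2l^*(\theta,\alpha)-2l^*(\theta,0)\le\sum_b\left[\frac18\log\cosh2t_b
+d\log\Bigl(1+\frac{\cosh2t_b-1}{N}\Bigr)-8K^2\log\cosh\frac{t_b}{2K}\right].
\]
We use $\frac14\min(t^2,t)\le\log\cosh t\le\min(t^2/2,t)$ for $t\ge0$.
For $0<t_b\le2K$, the bracket is at most $\{\frac14+2d\cosh(4K)/N-\frac12\}t_b^2<0$.
For $t_b>2K$, it is at most $(\frac14+2d-K)t_b<0$.
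It vanishes for $t_b=0$, and the claim follows.
\end{proof}

Approximating a function whose maximizers form $Z$ would not prove the next lemma, because an arbitrarily small error can reduce a continuum of maximizers to a point.
Instead, we construct a topological sphere on which the first and third terms of \eqref{eq:H} are exactly constant.
The determinant is then used to cancel their normal derivatives exactly and to select a copy of $Z$ inside the sphere.

\begin{lemma}
\label{lem:design}
Let $Z$ be a nonempty compact real algebraic set and let $\nu\in\{0,1\}$.
There are $d,q,N,n_r,A_0,A_{rj}$ as above, satisfying \eqref{eq:adm}, for which $\argmax H$ is homeomorphic to $Z$.
\end{lemma}

\begin{proof}
We may assume $0\in Z\subset\R^{k-1}$, and we put $d=k+6$.
We will choose small positive numbers in the following order: first $\mu$, then $\delta$, then $\eta\le\delta$, and finally $\eps\le\eta$ and $1/N\le\eta$.
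Positive constants $c,C$, and the constants implied by $O(\cdot)$, may depend on everything fixed before $\delta$.
They do not depend on $\delta,\eta,\eps,N$, or the point of evaluation.

\medskip\noindent\emph{Step 1: coordinates.}
We take $n_r=\mu/\eps^r$, where $1/\mu$ and $\mu/(2^q\eps)$ are integers.
Then $n_1$ and $n_2$ are multiples of $2^q$.
Replacing a positive $\theta_j$ by $-\theta_j$ increases $H$ by $(2n_1+4n_2-8\nu/N)\theta_j>0$.
We may therefore restrict $H$ to $(-\infty,0]^d$.
On this set put
\[
u_j=\frac{w(\theta_j)}{\eps},\qquad
s_j=\frac{w(2\theta_j)}{\eps^2}=\frac{u_j^2}{(1-2\eps u_j)^2},\qquad v_j=u_j-j .
\]
The map $\theta\mapsto u$ is a homeomorphism onto $(0,1/(4\eps)]^d$.
For small $\eps$, this set contains the ball $\cB=\{u:\|v\|\le1/2\}$.
Define
\[
\Psi_r=\eps^{-r}\sum_j\psi(r\theta_j),\qquad \sigma_r=\sum_{j=1}^dj^r,\qquad
e_3=\prod_j\frac{u_j^{4\nu}(u_j+4s_j)}{j^{4\nu}(j+4j^2)}-1 .
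\]
We will construct $G(u,s)=A_0+\sum_j(u_jC_{1j}+s_jC_{2j})$ and set $A_{rj}=C_{rj}/\eps^r$.
The conditions on the matrices in \eqref{eq:adm} become
\begin{equation}
\label{eq:adm2}
A_0\succ0,\qquad C_{rj}\succeq0,\qquad \tr(A_0^{-1}C_{rj})\le\kappa\mu .
\end{equation}
Since $t=\log w(t)+2\psi(t)$, after dropping an additive constant we have
\begin{equation}
\label{eq:H2}
H=-2\mu\sum_r(\Psi_r-\sigma_r)+\log|G(u,s)|+\frac1N\{\log(1+e_3)+8\nu\eps\Psi_1\}.
\end{equation}

\medskip\noindent\emph{Step 2: the intended set of maximizers.}
Lemma~\ref{lem:eq} provides a polynomial $Q(\eps,u)$ with $Q(0,u)\equiv1$ such that the ring $\cR=\R[\eps,u,1/Q]$ contains $e_3$ and all $s_j$.
It also provides $e_1,e_2,e_4,e_5\in\cR$ with the following properties for small $\eps$.
\begin{enumerate}
\item[(E1)] For $r=1,2$, we have $e_r(0,u)=\sum_ju_j^r-\sigma_r$.
On $\cB$, we have $\Psi_r=\sigma_{r,\eps}+e_r+O(\eps e_r^2)$, where $\sigma_{r,\eps}=\sigma_r+O(\eps)$ does not depend on $u$.
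\item[(E2)] We have $e_5=\sum_j\lambda_jv_j$ with constants $\lambda_j\ge2$.
At $(\eps,v)=(0,0)$, the functions $e_1,\dots,e_5$ vanish and their gradients in $u$ are linearly independent.
\item[(E3)] For each $g\in\cR$ there is a polynomial $\tilde g(\eps,u)$ with $\tilde g(0,u)=g(0,u)$ and $\tilde g=g+O(\eps e_4^2)$ on $\cB$.
\end{enumerate}
Put $e_6=\|v\|^2-\rho^2$, $e=(e_1,\dots,e_6)$, and $E=e_5^2+e_6^2$.
By Lemma~\ref{lem:sphere}, we can fix $\rho\in(0,1/4)$ and polynomials $P_\eps(u)$, with degrees and coefficients bounded uniformly in $\eps$, such that
\begin{equation}
\label{eq:V}
V_\eps:=\{u\in\cB:\ e=0,\ P_\eps=0\}
\end{equation}
is homeomorphic to $Z$ for all small $\eps$.
Our goal is $\argmax H=V_\eps$.

Consider the following affine functions of $(u,s)$:
\[
\hat e_1=\sum_ju_j-\sigma_1,\quad \hat e_2=\sum_js_j-\sigma_2,\quad \hat e_5=e_5,\quad
\hat e_6=\sum_j(s_j-2ju_j+j^2)-\rho^2 .
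\]
For a formal linear combination $h$ of $1,e_1,e_2,e_5,e_6$, let $\hat h$ be the same combination of $1,\hat e_1,\hat e_2,\hat e_5,\hat e_6$.
We apply (E3) to the six elements
\begin{equation}
\label{eq:list}
e_i-\hat e_i\quad(i=1,2,5,6),\qquad e_3+8\nu\eps e_1,\qquad \|e\|^2
\end{equation}
of $\cR$.
The first four vanish identically at $\eps=0$.
Fix an upper bound $D$ for the degrees in $u$ of the six resulting polynomials and of $P_\eps^2$.

\medskip\noindent\emph{Step 3: the matrix.}
Lemma~\ref{lem:tree} provides an integer $\tau$ and fixed $\tau\times\tau$ matrices $T_j\succeq0$.
For small $\delta$, the matrix $T=I+\delta\sum_jv_jT_j$ has the following properties on $\cB$.
\begin{enumerate}
\item[(T1)] We have $\log|T|=t_0+\Lambda+O(\delta E)$ and $\delta\tr T^{-1}=\Lambda'+O(\delta E)$.
Here $t_0=O(\delta)$ is a constant, $\Lambda$ is linear in $(e_5,e_6)$, $\Lambda'$ is affine in $(e_5,e_6)$, and their coefficients are $O(\delta)$.
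\item[(T2)] For each polynomial $f(u)$ of degree at most $D$, there is a symmetric matrix $B_f$ such that $\|B_f\|\le C_\delta\|f\|$ and $|\tr(B_fT^{-1})-f|\le C_\delta\|f\|E$.
Here $\|f\|$ is the largest absolute coefficient, $\|B_f\|$ is the operator norm, and $C_\delta$ may depend on $\delta$.
\end{enumerate}
Set $q=3(1+\tau^2)$ and
\[
\ell_1=\tfrac23(e_1+e_2)+c_0e_5,\qquad
\ell_2=\tfrac23(e_1+e_2)+c_0e_6,\qquad
\ell_3=\tfrac23(e_1+e_2)-c_0(e_5+e_6).
\]
We fix $c_0>0$ so small that every $u_j$ and $s_j$ has a positive coefficient in each $\hat\ell_a$.
For any one variable, these three coefficients sum to $2$.
Hence, for the matrix
\[
G^\circ=\bigoplus_{a=1}^3\diag(1+\mu\hat\ell_a,\,I_{\tau^2}),
\]
the traces in \eqref{eq:adm2}, divided by $\mu$, tend to $2$ as $\mu\to0$.
Fix $\mu$ so small that these traces are strictly less than $\kappa\mu$, the constant term of $G^\circ$ is positive definite, and $\mu|\ell_a|\le1/4$ on $\cB$ for all small $\eps$.

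For $a=1,2,3$, put
\[
h_a=\mu\ell_a-\tau\Lambda+\Lambda',\qquad
F=\frac{e_3+8\nu\eps e_1}{3N}+\eta(\|e\|^2+P_\eps^2).
\]
The function $h_a-\hat h_a-F$ is a linear combination of $P_\eps^2$ and the elements \eqref{eq:list}.
Replacing the latter by their polynomials from (E3), we obtain a polynomial $f_a(u)$ of degree at most $D$ with
\[
\|f_a\|=O(\eps+1/N+\eta)=O(\eta),\qquad f_a=h_a-\hat h_a-F+O(\eps e_4^2)\quad\text{on }\cB .
\]
Given $\delta$, we take $\eta$ so small that $C_\delta\|f_a\|\le\delta$.
Then $B_a:=\delta I-B_{f_a}$ satisfies $0\preceq B_a\preceq2\delta I$.
Let $b_a\in\R^{\tau^2}$ be obtained by stacking the columns of $B_a^{1/2}$, and define
\[
G(u,s)=\bigoplus_{a=1}^3\begin{pmatrix}1+\hat h_a&b_a^\top\\ b_a&I_\tau\otimes T\end{pmatrix}.
\]
This matrix is affine in $(u,s)$, and its coefficients differ from those of $G^\circ$ by $O(\sqrt\delta)$.
For small $\delta$, each $C_{rj}$ is a direct sum of positive scalars and copies of $\delta T_j$ or $0$.
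Thus \eqref{eq:adm2} holds for small $\delta$.

\medskip\noindent\emph{Step 4: maximization on $\cB$.}
Taking Schur complements gives $|G|=|T|^{3\tau}S_1S_2S_3$, where, by (T1) and (T2),
\begin{equation}
\label{eq:S}
S_a=1+\hat h_a-\tr(B_aT^{-1})=1+\mu\ell_a-\tau\Lambda-F+R_a,\qquad R_a=O(\delta E+\eps e_4^2).
\end{equation}
In particular, $|S_a-1|\le1/2$ for small $\delta$, and
\[
\sum_a(S_a-1)=2\mu(e_1+e_2)-3\tau\Lambda-\frac{e_3+8\nu\eps e_1}{N}-3\eta(\|e\|^2+P_\eps^2)+\sum_aR_a .
\]
We insert (E1), (T1), and $\log(1+e_3)=e_3+O(e_3^2)$ into \eqref{eq:H2}.
All terms linear in $e$ cancel against those in the last display, and we are left with
\begin{equation}
\label{eq:key}
H-H^*=\sum_a\{\log S_a-(S_a-1)\}-3\eta(\|e\|^2+P_\eps^2)+O\bigl(\delta E+(\eps+1/N)\|e\|^2\bigr).
\end{equation}
Here $H^*=-2\mu\sum_r(\sigma_{r,\eps}-\sigma_r)+3\tau t_0+8\nu\eps\sigma_{1,\eps}/N$ does not depend on $u$, and $H^*=O(\delta)$.
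On $V_\eps$ we have $S_a=1$ and the error term vanishes, so $H=H^*$ exactly.

On all of $\cB$ we have $\log S_a-(S_a-1)\le-(S_a-1)^2/4$.
By \eqref{eq:S},
\[
S_1-S_2=\mu c_0(e_5-e_6)+R_1-R_2,\qquad S_1-S_3=\mu c_0(2e_5+e_6)+R_1-R_3 .
\]
Since the $R_a$ are bounded, it follows that $\sum_a(S_a-1)^2\ge cE-C(\delta E+\eps e_4^2)$.
Thus \eqref{eq:key} gives
\[
H-H^*\le-(c-C\delta)E-\{3\eta-C(\eps+1/N)\}\|e\|^2-3\eta P_\eps^2 .
\]
We take $\delta<c/C$, and afterwards $\eps+1/N<\eta/C$, with $N$ large enough for \eqref{eq:adm}.
Then $H<H^*$ on $\cB\setminus V_\eps$.

\medskip\noindent\emph{Step 5: points outside $\cB$.}
Put $U=1+\sum_j(u_j+s_j)$.
All coefficients of $1+\mu\hat\ell_a$, including the constant term, are positive, so $1+\mu\hat\ell_a\ge cU$.
Also $|\hat h_a-\mu\hat\ell_a|\le C\delta U$.
The matrix $G$ is positive definite by \eqref{eq:adm2}, so Hadamard's inequality gives
\[
\log|G|\le\sum_a\log(1+\mu\hat\ell_a)+C\delta U .
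\]
Since $\psi\ge w$, we have $\Psi_r-\sigma_r\ge\hat e_r$.
Moreover, $\eps\Psi_1\le d\log2$ and $\log(1+e_3)\le CU$.
Hence \eqref{eq:H2} yields
\[
H\le-\Theta(u,s)+C\delta U,\qquad \Theta:=\sum_a\{\mu\hat\ell_a-\log(1+\mu\hat\ell_a)\}\ge0 .
\]
There is a constant $U_0$ such that $\Theta\ge cU$ whenever $U\ge U_0$.
If $U\le U_0$, then $s_j=u_j^2+O(\eps)$.
When $s_j=u_j^2$ for all $j$, the equation $\Theta=0$ forces every $\hat\ell_a$ to vanish, so that $\hat e_6=0$ and $\|v\|=\rho$.
Thus $\Theta(u,(u_j^2)_j)$ is bounded away from zero on the compact set $\{u\ge0:\sum_ju_j\le U_0,\ \|v\|\ge1/2\}$.
For small $\eps$, we conclude that $\Theta\ge cU$ at every point outside $\cB$.
For small $\delta$, this gives $H\le-c/2<H^*$ there.
Therefore $\argmax H=V_\eps$.
\end{proof}

Every closed smooth manifold is diffeomorphic to a real algebraic set \citep{Tognoli}, so all such manifolds occur in Theorem~\ref{thm:main}.
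Singular spaces, such as a figure eight, occur as well.
Some restriction on $Z$ is necessary, because $\cF$ is always a compact real analytic set.
For example, it cannot be a closed segment, since an even number of half-branches meet at each point of a real analytic curve \citep{Sullivan}.

We know of no earlier example in which $\cF$ is infinite.
Theorem~\ref{thm:main} shows that ``bounded'' cannot be replaced by ``finite'' in Theorem 1 of \citet{OT}, even in the absence of separation.
The data sets are large, specially tuned, and have no intercept, and we make no claim about typical data.
The idea of expressing polynomials through determinants and Schur complements of affine matrices is due to earlier work, notably \citet{Valiant} and, for symmetric matrices, \citet{HMV}.
The additional difficulty here is that each observation used to build the matrix also changes the likelihood and the information about $\theta$.

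\section{Binomial regression with the probit link}
\label{sec:probit}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.
For the probit link, we define $l^*$ by \eqref{eq:model} with
\[
l(\beta)=\sum_i\bigl[y_i\log\Phi(x_i^\top\beta)+(m_i-y_i)\log\{1-\Phi(x_i^\top\beta)\}\bigr],\qquad
w=\frac{\phi^2}{\Phi(1-\Phi)} .
\]
This is again the Jeffreys-prior penalized log-likelihood, although for this link its maximizer is not Firth's bias-reduced estimate.
Section~\ref{sec:logit} relied on algebraic identities satisfied by the logistic function.
The next theorem shows that no construction can produce a continuum for the probit link.

\begin{theorem}
\label{thm:probit}
For the probit link and any data set with $X$ of full column rank, every stationary point of $l^*$ is isolated.
In particular, $\argmax l^*$ is a nonempty finite set.
\end{theorem}

\begin{proof}
Write $z_i=x_i^\top\beta$, $\phi_i=\phi(z_i)$, $\Phi_i=\Phi(z_i)$, and $h_i=m_iw(z_i)x_i^\top J^{-1}x_i$.
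Since $(\log w)'(z)=-2z-\phi(1-2\Phi)/\{\Phi(1-\Phi)\}$, the stationarity equation is
\begin{equation}
\label{eq:score}
\Bigl(\sum_ih_ix_ix_i^\top\Bigr)\beta
=\sum_i\frac{\phi_i\{y_i-m_i\Phi_i-h_i(\frac12-\Phi_i)\}}{\Phi_i(1-\Phi_i)}\,x_i .
\end{equation}
The matrix on the left is positive definite, because $h_i>0$ whenever $x_i\ne0$.
Each $h_i$ is a rational function of $\phi_1,\Phi_1,\dots,\phi_n,\Phi_n$.

Suppose that some stationary point is not isolated.
The stationary points form a real analytic set, which then contains a nonconstant real analytic arc $\beta(t)$ by the curve selection lemma \citep{Loj}.
Extend the arc holomorphically to a small disc.
By \eqref{eq:score}, its coordinates, and hence all $z_i(t)$, belong to the field generated over $\C$ by the functions $\phi(z_i(t))$ and $\Phi(z_i(t))$.
Lemma~\ref{lem:ax} shows that $X\beta(t)$ is constant.
As $X$ has full column rank, $\beta(t)$ is constant, a contradiction.

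The set $\argmax l^*$ is closed, and it is nonempty and bounded by Proposition 3 of \citet{OT}.
Being discrete, it is finite.
\end{proof}

Combining curve selection with functional transcendence is the strategy by which Gaussian mixtures were recently shown to have finitely many modes.
It is due to Wang in the homoscedastic case; see \citet{AR} and \citet{Okuno} for an account and for the general case.
Those proofs use Ax's theorem on exponentials, whereas \eqref{eq:score} also involves $\Phi$ and requires Lemma~\ref{lem:ax}.
We have not determined whether the complementary log-log link admits infinitely many maximizers.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\setcounter{theorem}{0}

\section{Lemmas used in the proof of Lemma \ref{lem:design}}

We keep the notation of that proof.

\begin{lemma}
\label{lem:eq}
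There are a polynomial $Q(\eps,u)$ with $Q(0,u)\equiv1$ and elements $e_1,e_2,e_4,e_5$ of $\cR=\R[\eps,u,1/Q]$ such that $s_1,\dots,s_d,e_3\in\cR$ and {\rm(E1)--(E3)} hold.
\end{lemma}

\begin{proof}
For indeterminates $\pi_1,\dots,\pi_d$ and $S\subset\{1,\dots,d\}$, put $L_S=\prod_{j\in S}\pi_j\prod_{j\notin S}(1-\pi_j)$.
The product $\prod_S(\gamma-L_S)$ is invariant under each substitution $\pi_j\mapsto1-\pi_j$.
It is therefore a polynomial $\Pi(\gamma,\omega)$ in $\gamma$ and the quantities $\omega_j=\pi_j(1-\pi_j)$.
We have $\Pi(\gamma,0)=(\gamma-1)\gamma^{2^d-1}$.

For $r=1,2$, substitute $\gamma=1-\eps^r\sigma_r$ and $\pi_j=\pi(r\theta_j)$, so that $\omega_j$ is $\eps u_j$ or $\eps^2s_j$.
Define
\[
e_r=\frac{\eps^{-r}\,\Pi(\gamma,\omega)}{\gamma\,\partial_\gamma\Pi(\gamma,\omega)} .
\]
Because $\Pi(1,0)=0$, the numerator is a polynomial in $(\eps,u,s)$.
The denominator is such a polynomial too, and it equals $1$ at $\eps=0$.
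Hence $s_1,\dots,s_d,e_1,e_2$ have a common denominator $Q(\eps,u)$ with $Q(0,u)\equiv1$.
It follows that $e_3\in\cR$.

On $\cB$ we have $\pi_j=\eps^ru_j^r+O(\eps^{r+1})$, since $\theta_j\le0$.
Thus $L_S=O(\eps)$ for $S\ne\emptyset$, and
\[
y:=\frac{\gamma-L_\emptyset}{\eps^r\gamma}=\sum_ju_j^r-\sigma_r+O(\eps),\qquad
e_r=\frac{y}{1+\eps^r\gamma y\sum_{S\ne\emptyset}(\gamma-L_S)^{-1}} .
\]
This gives the value of $e_r(0,u)$ and shows that $y=e_r+O(\eps e_r^2)$.
Now
\[
\Psi_r=-\eps^{-r}\log L_\emptyset=-\eps^{-r}\log\gamma-\eps^{-r}\log(1-\eps^ry),
\]
which proves (E1) with $\sigma_{r,\eps}=-\eps^{-r}\log\gamma$.

Put $e_4=u_1Q-1$.
Then $1/Q=u_1(1-e_4)+e_4^2/Q$.
Every $g\in\cR$ has the form $g(0,u)+\eps g_1$, where $g(0,u)$ is a polynomial in $u$ and $g_1$ is a polynomial in $(\eps,u,1/Q)$.
Replacing $1/Q$ by $u_1(1-e_4)$ in $g_1$ proves (E3).

At $(\eps,v)=(0,0)$, the functions $e_1,\dots,e_4$ vanish.
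The $j$th components of the gradients of $e_1,e_2,e_3$ are
\[
1,\qquad 2j,\qquad \frac{4\nu+1}{j}+\frac4{1+4j},
\]
and the gradient of $e_4$ is the first coordinate vector.
The third expression is strictly convex in $j$, so the first three gradients are already independent on the coordinates $j=2,3,4$.
Thus all four are independent.
Since $d>4$, we can choose $\lambda\in[2,\infty)^d$ outside their span, which proves (E2).
\end{proof}

\begin{lemma}
\label{lem:sphere}
There are $\rho\in(0,1/4)$ and polynomials $P_\eps$, with uniformly bounded degrees and coefficients, such that the set \eqref{eq:V} is homeomorphic to $Z$ for all small $\eps$.
\end{lemma}

\begin{proof}
Use orthonormal coordinates $v=(\xi,\zeta)\in\R^{k+1}\times\R^5$ in which $\{\zeta=0\}$ is orthogonal to the five gradients in (E2).
By the implicit function theorem, near $(\eps,v)=(0,0)$ the equations $e_1=\dots=e_5=0$ are equivalent to $\zeta=g(\eps,\xi)$.
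Here $g$ is analytic, $g(0,0)=0$, and $\partial_\xi g(0,0)=0$.
The function $\chi_\eps(\xi)=\|\xi\|^2+\|g(\eps,\xi)\|^2$ has Hessian $2I$ at $(\eps,\xi)=(0,0)$.
Fix $\rho$ so small that, for all small $\eps$, the equivalence holds on $\|v\|\le2\rho$ and the Hessian is positive definite on $\|\xi\|\le2\rho$.

For small $\eps$ we also have $\chi_\eps(0)<\rho^2$.
Then $K_\eps=\{\xi:\|\xi\|\le2\rho,\ \chi_\eps(\xi)\le\rho^2\}$ is a strictly convex body with smooth boundary, contained in $\{\|\xi\|\le\rho\}$.
Projection onto $\xi$ identifies $\{u\in\cB:e=0\}$ with $\partial K_\eps$.

Write $\xi=(\xi_0,\dots,\xi_k)$, and let $\xi^*$ be the unique minimizer of $\xi_0$ on $K_\eps$.
Each ray from $\xi^*$ into the half-space $\{\xi_0>\xi_0^*\}$ meets $\partial K_\eps$ in exactly one further point.
Therefore the stereographic projection
\[
\partial K_\eps\setminus\{\xi^*\}\to\R^k,\qquad
\xi\mapsto\Bigl(\frac{\xi_i-\xi_i^*}{\xi_0-\xi_0^*}\Bigr)_{i=1}^k
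\]
is a continuous bijection.
By invariance of domain, it is a homeomorphism.

Let $Z=\{P_Z=0\}\subset\R^{k-1}$ and $P(z,t)=P_Z(z)^2+(t\|z\|^2-1)^2$.
The zero set of $P$ in $\R^k$ is homeomorphic to $Z\setminus\{0\}$.
Define the polynomial
\[
P_\eps=(\xi_0-\xi_0^*)^{1+\deg P}\,
P\Bigl(\frac{\xi_1-\xi_1^*}{\xi_0-\xi_0^*},\dots,\frac{\xi_k-\xi_k^*}{\xi_0-\xi_0^*}\Bigr).
\]
It vanishes at $\xi^*$, and its degree and coefficients are bounded because $\|\xi^*\|\le\rho$.
Thus $V_\eps$ with one point removed is homeomorphic to $Z\setminus\{0\}$.
Both $V_\eps$ and $Z$ are compact Hausdorff spaces, so they are homeomorphic by uniqueness of the one-point compactification.
\end{proof}

\begin{lemma}
\label{lem:tree}
Given $D$, there are an integer $\tau$ and positive semidefinite $\tau\times\tau$ matrices $T_1,\dots,T_d$ such that {\rm(T1)} and {\rm(T2)} hold for all small $\delta>0$.
\end{lemma}

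\begin{proof}
Index the rows and columns by the words of length at most $D+2$ in the letters $1,\dots,d$, including the empty word.
These words form a rooted tree.
Let $M_j$ be the adjacency matrix of the edges that join a word to its extension by the letter $j$.
Those edges form disjoint paths, so $\|M_j\|\le2$ and $T_j:=\lambda_jI-M_j\succeq0$.
We have
\[
T=(1+\delta e_5)I-\delta\sum_jv_jM_j .
\]
Gaussian elimination from the leaves produces the same pivot $p_i$ at every word of length $i$, where
\[
p_{D+2}=1+\delta e_5,\qquad p_i=1+\delta e_5-\frac{\delta^2(\rho^2+e_6)}{p_{i+1}} .
\]
With $\chi_i=(p_0\cdots p_i)^{-1}$, it follows that
\begin{equation}
\label{eq:green}
|T|=\prod_{i=0}^{D+2}p_i^{\,d^i},\qquad
(T^{-1})_{\emptyset,\,j_1\cdots j_i}=\delta^i\,v_{j_1}\cdots v_{j_i}\,\chi_i .
\end{equation}
Also, $\tr T^{-1}$ is the derivative of $\log|T|$ with respect to the common diagonal entry.
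Thus $\log|T|$, $\delta\tr T^{-1}$, and the $\chi_i$ are functions of $(\delta,e_5,e_6)$ alone.
They are analytic for small $|\delta|$ and for $(e_5,e_6)$ in a fixed rectangle containing the origin and the image of $\cB$.
The first two vanish at $\delta=0$, so Taylor's theorem gives (T1).

By linearity, it suffices to prove (T2) when $f$ is a monomial in $v$ of degree $i\le D$.
Then $f$, $fe_5$, and $f\cdot(\rho^2+e_6)$ are homogeneous in $v$ of degrees $i$, $i+1$, and $i+2$.
By \eqref{eq:green}, the product of $f$ with each of the functions
\[
\chi_i,\qquad e_5\chi_{i+1},\qquad(\rho^2+e_6)\chi_{i+2}
\]
is a linear combination of entries of $T^{-1}$.
As $\delta\to0$, these three functions of $(e_5,e_6)$ converge, with their derivatives, to $1$, $e_5$, and $\rho^2+e_6$.
For small $\delta$, some linear combination of them therefore has value $1$ and gradient $0$ at the origin.
This combination is $1+O(E)$.
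Its product with $f$ has the form $\tr(B_fT^{-1})$ with $B_f$ symmetric, as required.
\end{proof}

\setcounter{theorem}{0}
\section{Lemma used in the proof of Theorem \ref{thm:probit}}

Let $\cM$ be the field of meromorphic functions on a disc, and let $\Omega$ be its $\cM$-vector space of K\"ahler differentials over $\C$.
We use three facts from \citet{Ax}; see also \citet{Ros}.
\begin{enumerate}
\item[(a)] Elements of $\cM$ are algebraically independent over $\C$ if and only if their differentials are linearly independent over $\cM$.
\item[(b)] Let $c_1,\dots,c_m\in\C$ be linearly independent over $\mathbb Q$, let $f_j\in\cM\setminus\{0\}$, and let $g\in\cM$.
If $\sum_jc_j\,df_j/f_j+dg=0$, then $g$ and all $f_j$ are constant.
\item[(c)] There is an additive map $\nabla:\Omega\to\Omega$ with $\nabla(f\,dg)=f'\,dg+f\,d(g')$.
\end{enumerate}
Elements of $\ker\nabla$ that are linearly dependent over $\cM$ are linearly dependent over $\C$.
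To see this, apply $\nabla$ to a shortest relation having one coefficient equal to $1$.
The proof below follows Ax's method.
Its use of the exterior derivative is an instance of the structure-equation approach of \citet{BCFN}.

\begin{lemma}
\label{lem:ax}
Let $z_1,\dots,z_n$ be holomorphic on a disc, and put $\phi_i=\phi(z_i)$ and $\Phi_i=\Phi(z_i)$.
If every $z_i$ belongs to $\C(\phi_1,\Phi_1,\dots,\phi_n,\Phi_n)$, then every $z_i$ is constant.
\end{lemma}

\begin{proof}
Suppose not.
Discarding constant functions and repetitions up to sign does not change the field.
We may thus assume that $n\ge1$, that no $z_i$ is constant, and that the $z_i^2$ are distinct.
Put
\[
\omega_i=\frac{d\phi_i}{\phi_i}+z_i\,dz_i,\qquad
\vartheta_i=d\Phi_i-\phi_i\,dz_i-\Phi_i\omega_i .
\]
Using $\phi_i'=-z_iz_i'\phi_i$ and $\Phi_i'=z_i'\phi_i$, we find $\nabla\omega_i=\nabla\vartheta_i=0$.
The exterior derivatives are $d\omega_i=0$ and $d\vartheta_i=\omega_i\wedge\vartheta_i$.
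Let $\cU$ be the $\cM$-span of the $\omega_i$.

Suppose that $\sum_ia_i\omega_i=0$ with $a_i\in\C$.
Writing the $a_i$ as integer combinations of $\mathbb Q$-linearly independent numbers and applying (b), we obtain $\sum_ia_i\,d\phi_i/\phi_i=0$.
Consequently,
\begin{equation}
\label{eq:dim}
\dim\cU\ge\dim\operatorname{span}_{\cM}(d\phi_1,\dots,d\phi_n).
\end{equation}
It also follows that $\omega_i\ne0$, and that $\omega_i=\omega_j$ only if $\phi_i/\phi_j$ and $z_i^2-z_j^2$ are constant.

We claim that $\vartheta_1,\dots,\vartheta_n$ are linearly independent modulo $\cU$.
Otherwise, after relabeling, let $\vartheta_1,\dots,\vartheta_m$ be a minimal dependent family modulo $\cU$.
Adjoining a basis of $\cU$ chosen among the $\omega_i$ gives a dependent family in $\ker\nabla$.
Hence
\begin{equation}
\label{eq:rel}
\sum_{i=1}^mb_i\vartheta_i+\omega=0,
\end{equation}
where $b_i\in\C\setminus\{0\}$, $b_1=1$, and $\omega$ is a $\C$-linear combination of the $\omega_i$.
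Taking the exterior derivative and eliminating $\vartheta_1$ gives
\[
\sum_{i=2}^mb_i(\omega_i-\omega_1)\wedge\vartheta_i-\omega_1\wedge\omega=0 .
\]
Since $\vartheta_2,\dots,\vartheta_m$ are independent modulo $\cU$, we obtain $\omega_i=\omega_1$ for $i\le m$ and $\omega_1\wedge\omega=0$.
Thus $\omega=c\omega_1$ for some $c\in\C$.
For $2\le i\le m$, we also have $\phi_i=\gamma_i\phi_1$ and $z_i^2=z_1^2+a_i$ with nonzero constants $\gamma_i,a_i$.

Put $Y=(\sum_{i\le m}b_i\Phi_i-c)/\phi_1$.
Then \eqref{eq:rel} becomes
\[
dY=\Bigl(z_1Y+1+\sum_{i=2}^mb_i\gamma_i\frac{z_1}{z_i}\Bigr)dz_1 .
\]
By (a), the field $\C(z_1,\dots,z_m,Y)$ is a finite extension of $\C(z_1)$.
Its normalized trace onto $\C(z_1)$ commutes with $d/dz_1$.
This trace annihilates $1/z_i$ for $i\ge2$, because $z_1^2+a_i$ is not a square in $\C(z_1)$.
The trace of $Y$ is therefore a rational function $R$ with
\[
R'(z)=zR(z)+1 .
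\]
This is impossible, as in Liouville's proof that $\Phi$ is not elementary.
At a finite pole of $R$, the left side would have the higher pole order, and a polynomial solution is excluded by comparing degrees.
The claim is proved.

By hypothesis, every $dz_i$ lies in the $\cM$-span of $d\phi_1,d\Phi_1,\dots,d\phi_n,d\Phi_n$.
This span therefore contains all $\omega_i$ and $\vartheta_i$.
By \eqref{eq:dim}, its dimension is at most $\dim\cU+n$.
By the claim, the $\omega_i$ and $\vartheta_i$ span it, so $dz_1$ is a linear combination of them.
However, the $\cM$-linear functional $df\mapsto f'$ vanishes on every $\omega_i$ and $\vartheta_i$.
Hence $z_1'=0$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Albert and Anderson(1984)]{AA}
Albert, A. and Anderson, J. A. ``On the existence of maximum likelihood estimates in logistic regression models.'' \emph{Biometrika}, 71:1--10 (1984).

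\bibitem[Am\'endola and Rodriguez(2026)]{AR}
Am\'endola, C. and Rodriguez, J. I. ``A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite.'' arXiv:2608.28558 (2026).

\bibitem[Ax(1971)]{Ax}
Ax, J. ``On Schanuel's conjectures.'' \emph{Ann. of Math.}, 93:252--268 (1971).

\bibitem[Bl\'azquez-Sanz et~al.(2021)]{BCFN}
Bl\'azquez-Sanz, D., Casale, G., Freitag, J., and Nagloo, J. ``A differential approach to Ax--Schanuel, I.'' arXiv:2102.03384 (2021).

\bibitem[Bueno-Larraz et~al.(2018)]{BBC}
Bueno-Larraz, B., Berrendero, J. R., and Cuevas, A. ``On functional logistic regression: some conceptual issues.'' arXiv:1812.00721 (2018).

\bibitem[Chen et~al.(2008)]{CIK}
Chen, M.-H., Ibrahim, J. G., and Kim, S. ``Properties and implementation of Jeffreys's prior in binomial regression models.'' \emph{J. Am. Stat. Assoc.}, 103:1659--1664 (2008).

\bibitem[Firth(1993)]{Firth}
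Firth, D. ``Bias reduction of maximum likelihood estimates.'' \emph{Biometrika}, 80:27--38 (1993).

\bibitem[Heinze and Schemper(2002)]{HS}
Heinze, G. and Schemper, M. ``A solution to the problem of separation in logistic regression.'' \emph{Stat. Med.}, 21:2409--2419 (2002).

\bibitem[Helton et~al.(2006)]{HMV}
Helton, J. W., McCullough, S. A., and Vinnikov, V. ``Noncommutative convexity arises from linear matrix inequalities.'' \emph{J. Funct. Anal.}, 240:105--191 (2006).

\bibitem[Kosmidis and Firth(2021)]{KF}
Kosmidis, I. and Firth, D. ``Jeffreys-prior penalty, finiteness and shrinkage in binomial-response generalized linear models.'' \emph{Biometrika}, 108:71--82 (2021).

\bibitem[{\L}ojasiewicz(1965)]{Loj}
{\L}ojasiewicz, S. \emph{Ensembles semi-analytiques}. IH\'ES lecture notes (1965).

\bibitem[Mn\"ev(1988)]{Mnev}
Mn\"ev, N. E. ``The universality theorems on the classification problem of configuration varieties and convex polytopes varieties.'' In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346, Springer (1988).

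\bibitem[Ogawa and Tomo(2023)]{OT}
Ogawa, M. and Tomo, Y. ``Existence of Firth's modified estimates in binomial regression models.'' arXiv:2304.07484 (2023).

\bibitem[Okuno(2026)]{Okuno}
Okuno, A. ``Unconditional finiteness of the number of critical points of Gaussian mixture densities.'' arXiv:2608.30334 (2026).

\bibitem[Rosenlicht(1976)]{Ros}
Rosenlicht, M. ``On Liouville's theory of elementary functions.'' \emph{Pacific J. Math.}, 65:485--492 (1976).

\bibitem[Sullivan(1971)]{Sullivan}
Sullivan, D. ``Combinatorial invariants of analytic spaces.'' In \emph{Proceedings of Liverpool Singularities Symposium I}, Lecture Notes in Math. 192, Springer (1971).

\bibitem[Tognoli(1973)]{Tognoli}
Tognoli, A. ``Su una congettura di Nash.'' \emph{Ann. Scuola Norm. Sup. Pisa}, 27:167--185 (1973).

\bibitem[Valiant(1979)]{Valiant}
Valiant, L. G. ``Completeness classes in algebra.'' In \emph{Proc. 11th ACM Symposium on Theory of Computing}, 249--261 (1979).

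\end{thebibliography}

\end{document}
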